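\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, margin=0.75in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}

\title{A Telescoping Proof of the Truncation Error Bound\\ for LePage Series of $\alpha$-Stable Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate heavy-tailed data are often modeled by $\alpha$-stable vectors, which can be simulated by keeping the first $n$ terms of a LePage series. Choosing $n$ requires control of the discarded terms, and Tabbara, Sharafeddine, El-Hajj, Fahs, and Abou-Faycal recently proved a mean square error bound for this purpose. This paper presents a simpler proof of their theorem, with the same constants and over the full parameter range. A single telescoping sum bounds the error by an explicit multiple of the first omitted term, with no double series, no asymptotics of the Gamma function, and no comparison with an integral. The resulting estimate is also stronger. It is asymptotically half the original bound, it holds for every $n$ at which the error is finite, and it is an equality when $\alpha\geq1$.
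\end{abstract}

\section{Introduction}

Heavy-tailed noise is common in communications, finance, and physics, and $\alpha$-stable laws are a standard model for it~\cite{ST}. In several dimensions, such a law is described by a measure on the unit sphere. The LePage series~\cite{LWZ,BJP} turns a sampler for this measure into a sampler for the stable vector.

The practical difficulty is that the series is infinite. The AUB-HTP package of Tabbara et al.~\cite{AUB} decides where to stop using a bound on the mean square error (MSE). This bound~\cite[Theorem~2]{AUB} is the one theorem proved in that paper, and it is our subject here. Its proof expands the squared error into a double series, separately for $\alpha<1$ and $\alpha\geq1$, and reduces each to a sum involving ratios of Gamma functions. Every ratio is then replaced by a power using an asymptotic formula, and each sum of powers is compared with an integral.

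Earlier analyses of the error include~\cite{JK}, which treats the scalar case according to the account in~\cite{AUB}. The closest to ours is that of Marouby~\cite[Proposition~2.3]{Mar}, who builds on Lacaux~\cite{Lac} and considers symmetric terms. His second-moment bound already holds for $n>\frac2\alpha-1$ and involves the Gamma ratio only at the index $n+1$. It uses the monotonicity of a normalized Gamma ratio, followed by an estimate of a sum of powers. A different approach regards the discarded terms as a sum over a Poisson process. In~\cite[equations (27)--(28)]{RAKG} the authors compute the mean and variance of that sum beyond a fixed time, and~\cite[Section~5.1]{LMC} gives them for positive terms, conditionally on an arrival time. To reach the bound of~\cite{AUB} this way, one needs the moment formulas for Poisson sums and the strong Markov property, and must then average over the arrival time and combine the two contributions.

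This paper presents a proof in which the Gamma ratios are summed directly. Their one-step recursion makes the sum telescope, as in the classical convergence tests of Raabe and Kummer~\cite{Knopp}. The moment formula for a single term and the reduction to a scalar sum are standard, and they are also present in~\cite{AUB,Mar}. The simplification is that telescoping replaces both the term-by-term comparison with a power and the subsequent integral estimate. The contributions are: (i) a proof of~\cite[Theorem~2]{AUB} by one chain of inequalities between finite sums, covering all $0<\alpha<2$; and (ii) a smaller bound, given by the same chain, whose range of validity and leading constants are optimal.

\paragraph*{Notations}
The Euclidean inner product, norm, and unit sphere of $\mathbb{R}^d$ are written $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, and $\Sp$. For a random vector $\mathbf{Z}$ we put $\|\mathbf{Z}\|_{L^2}=(\E\|\mathbf{Z}\|^2)^{1/2}$. The $\text{Gamma}(r,1)$ law has density $x^{r-1}e^{-x}/\Gamma(r)$ on $x>0$, where $\Gamma(\cdot)$ is the Gamma function. With a subscript, $\Gamma_k$ denotes a random arrival time.

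\section{Preliminaries on $\alpha$-Stable Vectors}

\begin{definition}\cite{ST}
Let $0<\alpha<2$ and let $\Lambda$ be a finite nonzero measure on $\Sp$. A random vector $\X$ is $\alpha$-stable with spectral measure $\Lambda$ and zero shift if, for all $\mathbf{t}\in\mathbb{R}^d$,
\[
\E\bigl[e^{\ii\langle\mathbf{t},\X\rangle}\bigr]
=\exp\left\{-\int_{\Sp}\psi_\alpha(\langle\mathbf{t},\mathbf{s}\rangle)\,\Lambda(d\mathbf{s})\right\},
\qquad
\psi_\alpha(u)=\begin{cases}
|u|^\alpha\left(1-\ii\operatorname{sign}(u)\tan\frac{\pi\alpha}{2}\right)&\alpha\neq1\\[2pt]
|u|+\ii\frac2\pi u\ln|u|&\alpha=1.
\end{cases}
\]
\end{definition}

\subsection*{The LePage series}

Let $\V_1,\V_2,\dots$ be independent unit vectors with common law $\Lambda/\Lambda(\Sp)$. Independently of them, let $\Gamma_1,\Gamma_2,\dots$ be the partial sums of independent exponential variables of mean one, so that $\Gamma_k\sim\text{Gamma}(k,1)$. Define
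\[
\Y_k=c(\alpha)\,\Gamma_k^{-1/\alpha}\,\V_k,\qquad
\X_n=\sum_{k=1}^n\Y_k,\qquad
c(\alpha)=\left(\frac{\Lambda(\Sp)}{\kappa}\right)^{1/\alpha},
\]
where $\kappa=\Gamma(2-\alpha)\cos(\frac{\pi\alpha}{2})/(1-\alpha)$ for $\alpha\neq1$ and $\kappa=\frac\pi2$ for $\alpha=1$. When $\alpha\geq1$ we assume, as in~\cite{AUB}, that
\begin{equation}\label{eq:centered}
\int_{\Sp}\mathbf{s}\,\Lambda(d\mathbf{s})=\mathbf{0},\qquad\text{that is,}\qquad\E[\V_k]=\mathbf{0}.
\end{equation}
No centering is assumed when $\alpha<1$, and no symmetry is assumed in either case.

We write $\X=\sum_{k\geq1}\Y_k$ for the limit in probability of $\X_n$. It is $\alpha$-stable with spectral measure $\Lambda$ and zero shift~\cite{BJP}. This fact motivates the problem but is not used below, since the proof itself shows that the limit exists.

\section{Error Analysis for the Truncated Series}

The two regimes differ only through the exponent
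\[
q=\begin{cases}1&\alpha<1\\2&\alpha\geq1,\end{cases}
\]
which always satisfies $q>\alpha$. The second assertion of the next theorem is~\cite[Theorem~2]{AUB}.

\begin{theorem}\label{thm:main}
For every integer $n>\frac2\alpha-1$,
\begin{equation}\label{eq:eta}
\E\|\X_n-\X\|^2\leq\eta_n\triangleq
c^2(\alpha)\left(\frac{\alpha n}{q-\alpha}\right)^{\frac2q}\frac{\Gamma(n+1-\frac2\alpha)}{\Gamma(n+1)}.
\end{equation}
In particular, let $n_0$ be such that $\Gamma(k-\frac2\alpha)/\Gamma(k)<2k^{-\frac2\alpha}$ for all $k\geq n_0$. Then for all $n\geq\max\{n_0,\frac2\alpha\}$,
\begin{equation}\label{eq:delta}
\E\|\X_n-\X\|^2\leq\delta_n\triangleq\begin{cases}
\frac{2\alpha^2}{(1-\alpha)^2}\,c^2(\alpha)\,n^{2-\frac2\alpha}&\alpha<1\\[8pt]
\frac{2\alpha}{2-\alpha}\,c^2(\alpha)\,n^{1-\frac2\alpha}&\alpha\geq1.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
For $k>\frac2\alpha$, the Gamma density gives $\E\|\Y_k\|^2=c^2(\alpha)\Gamma(k-\frac2\alpha)/\Gamma(k)$. Put $a_k=\|\Y_k\|_{L^2}^q$. Since $\Gamma(x+1)=x\Gamma(x)$,
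\begin{equation}\label{eq:ratio}
\frac{a_{k+1}}{a_k}=\left(1-\frac{2}{\alpha k}\right)^{\frac q2}\leq1-\frac{q}{\alpha k},
\end{equation}
which is an equality for $q=2$ and is $\sqrt{1-2x}\leq1-x$ for $q=1$. Hence, for $N>n$,
\begin{align}
\|\X_N-\X_n\|_{L^2}^q&\leq\sum_{k=n+1}^{N}a_k\label{eq:add}\\
&\leq\frac{\alpha}{q-\alpha}\sum_{k=n+1}^{N}\bigl[(k-1)a_k-k\,a_{k+1}\bigr]\label{eq:raabe}\\
&=\frac{\alpha}{q-\alpha}\bigl[n\,a_{n+1}-N a_{N+1}\bigr]\;\leq\;\frac{\alpha n}{q-\alpha}\,a_{n+1},\label{eq:telescope}
\end{align}
where~\eqref{eq:raabe} is~\eqref{eq:ratio} rearranged. Inequality~\eqref{eq:add} is the triangle inequality when $q=1$. When $q=2$ it is Pythagoras' theorem, because for $j\neq k$ the vector $\V_k$ is centered and independent of $(\Y_j,\Gamma_k)$, so that $\E\langle\Y_j,\Y_k\rangle=0$.

The chain shows that $\sum_{k>n}a_k<\infty$, so by~\eqref{eq:add} the sequence $(\X_N-\X_n)_N$ is Cauchy in $L^2$. Letting $N\to\infty$ and raising to the power $\frac2q$ gives~\eqref{eq:eta}. If $n\geq n_0$, the Gamma ratio in~\eqref{eq:eta} is less than $2(n+1)^{-\frac2\alpha}<2n^{-\frac2\alpha}$, which gives~\eqref{eq:delta}.
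\end{proof}

The remainder of the paper concerns the use and the sharpness of~\eqref{eq:eta}, and is not needed for the proof above.

\section{Implementation}

\paragraph{Number of terms:} A generator can stop at the first $n>\frac2\alpha-1$ for which $\eta_n$ is below the tolerance, without determining $n_0$. If a formula without Gamma functions is preferred, one may use
\begin{equation}\label{eq:jensen}
k^{-\frac2\alpha}\leq\frac{\Gamma(k-\frac2\alpha)}{\Gamma(k)}\leq\left(k-\frac2\alpha\right)^{-\frac2\alpha},\qquad k>\frac2\alpha.
\end{equation}
Both sides follow from Jensen's inequality, since the middle term equals $\E[\Gamma_k^{-2/\alpha}]$ and its reciprocal equals $\E[G^{2/\alpha}]$ for $G\sim\text{Gamma}(k-\frac2\alpha,1)$. Equation~\eqref{eq:jensen} shows that $\eta_n/\delta_n\to\frac12$. It also shows that any integer larger than $\frac2\alpha(1-2^{-\alpha/2})^{-1}$ can serve as $n_0$.

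For example, when $\alpha=1$ and $\Lambda(\Sp)=1$, we have $\eta_n=\frac{4}{\pi^2(n-1)}$ and $\delta_n=\frac{8}{\pi^2n}$. The tolerance $0.01$ adopted in~\cite{AUB} is certified at $42$ terms by $\eta_n$, and at $82$ terms by $\delta_n$.

\paragraph{Elliptical spectral measures:} The condition $\|\V_k\|=1$ enters the proof only through the value of $\E\|\Y_k\|^2$. For any independent, identically distributed, square-integrable $\V_k$, centered when $\alpha\geq1$, the bounds therefore hold after multiplication by $\E\|\V_1\|^2$. This covers the sampler in~\cite[Section~4.2.3]{AUB}, where $\V_k=\Sigma^{\frac12}\mathbf{U}_k$ with $\mathbf{U}_k$ uniform on $\Sp$. The factor in that case is $\operatorname{tr}(\Sigma)/d$.

\section{Conclusion}

This paper gave a short proof of the MSE bound of~\cite{AUB} for the truncated LePage series. The ratio of the second moments of consecutive terms is exactly $1-\frac{2}{\alpha k}$, and this is enough to control the whole remainder by its first term. The two formulas for $\delta_n$ are the cases $q=1$ and $q=2$ of one inequality. Appendix~\ref{app:sharp} shows that neither the range of that inequality nor its leading constants can be improved.

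\appendix
\section{Sharpness of the error bound}\label{app:sharp}

The following facts can also be derived from the Poisson formulas in~\cite{RAKG,LMC}, and we claim no priority for them.

\begin{theorem}
Let $\X$, $\X_n$, and $\eta_n$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] If~\eqref{eq:centered} holds, then for all $0<\alpha<2$ and $n>\frac2\alpha-1$,
\[
\E\|\X_n-\X\|^2=c^2(\alpha)\,\frac{\alpha}{2-\alpha}\,\frac{\Gamma(n+1-\frac2\alpha)}{\Gamma(n)}.
\]
In particular, \eqref{eq:eta} is an equality when $\alpha\geq1$.
\item[(b)] If $\alpha<1$ and $\Lambda$ is a point mass, then $\E\|\X_n-\X\|^2/\eta_n\to1$ as $n\to\infty$.
\item[(c)] If $n\leq\frac2\alpha-1$, then $\E\|\X_n-\X\|^2=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), condition~\eqref{eq:centered} allows the choice $q=2$ for every $\alpha$, and then~\eqref{eq:add} and~\eqref{eq:raabe} are equalities. By~\eqref{eq:telescope}, $Na_{N+1}$ has a limit, which must be zero because $\sum_{k>n}a_k<\infty$. The MSE therefore equals $\frac{\alpha n}{2-\alpha}a_{n+1}$.

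For (b), all the terms point in the same direction, so
\[
\|\X_n-\X\|_{L^2}\geq\E\|\X_n-\X\|
=c(\alpha)\sum_{k>n}\E\bigl[\Gamma_k^{-\frac1\alpha}\bigr]
\geq c(\alpha)\sum_{k>n}k^{-\frac1\alpha}
\geq\frac{\alpha\,c(\alpha)}{1-\alpha}(n+1)^{1-\frac1\alpha},
\]
where the first two inequalities are Jensen's and the last compares the sum with $\int_{n+1}^\infty x^{-1/\alpha}dx$. By~\eqref{eq:jensen}, the square of the right-hand side is asymptotic to $\eta_n$.

For (c), condition on all the $\V_k$ and on $\Gamma_{n+2},\Gamma_{n+3},\dots$, which fixes $\mathbf{T}=\X-\X_{n+1}$. The pair $(\Gamma_{n+1},\Gamma_{n+2})$ has density $x^ne^{-y}/n!$ on $0<x<y$ and is independent of the later increments. The conditional density of $\Gamma_{n+1}$ is thus proportional to $x^n$ on $(0,\Gamma_{n+2})$. For small $x$ we have $\|c(\alpha)x^{-1/\alpha}\V_{n+1}+\mathbf{T}\|\geq\frac12c(\alpha)x^{-1/\alpha}$, and $x^{n-2/\alpha}$ is not integrable at $0$. The conditional MSE is therefore almost surely infinite.
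\end{proof}

\end{document}
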